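# A Short Convergence Proof for the Origin-Based Traffic Assignment Algorithm

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bar-Gera's convergence theorem for the origin-based algorithm. The theorem says that every limit point of the iterates is a user equilibrium, provided that demand is fixed and link costs are separable, nonnegative, nondecreasing, and continuously differentiable. The proof rests on one observation: the maximum cost labels that keep the subnetworks acyclic also obey the Bellman–Ford inequality, up to an error controlled by the decrease in the objective. A single argument covers one or several origins, any fixed number of inner iterations, and links of zero cost. Under the same assumptions it shows that the objective error after $k$ steps is $O(1/k)$.

## Introduction

The traffic assignment problem asks for route flows under which no traveler has a cheaper route available. The origin-based algorithm of Bar-Gera (2002) confines the flow from each origin to an acyclic subnetwork, and alternates between revising that subnetwork and shifting flow within it. Its convergence is delicate because the subnetwork depends discontinuously on the solution. An arbitrarily small residual flow can keep a needed link out, and no subnetwork is ever equilibrated exactly.

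This paper gives a new proof of the main result of Bar-Gera (2002), his Theorem 2, together with its extension to several origins. We follow one number per node, the largest cost $u_j$ of a route from the origin to $j$ along links with positive proportions. An iteration yields
$$u_j^{\rm new}\le u_i^{\rm old}+t_{[i,j]}+\text{error}$$
for *every* link $[i,j]$ of the network, whether or not that link is admitted to the subnetwork. The error tends to zero, and chaining the inequality along a route gives the theorem. We never need to determine which links eventually enter or leave.

The algorithm is unchanged. Demand is fixed, and link costs are separable, nondecreasing, and continuously differentiable, as in the original theorem. Costs need only be nonnegative, whereas the proof in Bar-Gera (2002) takes them to be positive. No lemma of that paper is assumed.

Section 1 fixes notation, §2 discusses earlier work, and §3 outlines the argument. Section 4 derives an identity for changes in flow. The algorithm and the results are in §5, conclusions are in §6, and three proofs are deferred to the Appendix.

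## 1. Definitions and Problem Statement

Let $(N,A)$ be a finite, strongly connected directed graph without loops or parallel links. Link $a=[a_t,a_h]$ leads from its tail $a_t$ to its head $a_h$, and is called an *approach* to $a_h$. The set of simple routes from $p$ to $j$ is $R_{pj}$, with $R_{pp}$ consisting of the empty route $[p]$. For any $\boldsymbol\tau\in\mathbb R^A$, the cost of route $r$ is $c_r(\boldsymbol\tau)=\sum_{a\subseteq r}\tau_a$.

Each origin $p\in N_o$ has a fixed demand $d_{pj}\ge0$ to each node $j$, with $d_{pp}=0$. The total demand is $M$. Route flows $h_r\ge 0$ are feasible if $\sum_{r\in R_{pj}}h_r=d_{pj}$ for all $p,j$. They induce total link flows $\mathbf f\in[0,M]^A$.

Throughout the paper, the cost $t_a(f_a)$ of each link is a nonnegative, nondecreasing, continuously differentiable function of its own total flow. Let $L$ be the largest value of any derivative $t_a'$ on $[0,M]$.

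Feasible route flows are a *user equilibrium* (Wardrop 1952) if every route with positive flow has minimum cost, under $\mathbf t(\mathbf f)$, among routes with the same endpoints. The associated convex program (Beckmann et al. 1956) is
$$[\text{TAP}]\qquad \min\ T(\mathbf f)=\sum_{a\in A}\int_0^{f_a}t_a(x)\,dx \tag{1}$$
over feasible flows. Its optimal value is denoted by $T^*$.

## 2. Review of Convergence Results for TAP

Algorithms that adjust splitting proportions on acyclic subnetworks go back to Gallager (1977) and Bertsekas et al. (1984). They prevent cycles by blocking links. The rule studied here, based on maximum costs, is Bar-Gera's.

The closest work is the proof in Bar-Gera (2002). It shows that the restricted algorithmic map is closed and that step sizes are bounded away from zero. It then passes to simultaneous limits of $|N|$ consecutive iterates and shows that these limits have the same link flows. Finally, it grows a set of "good" nodes along a topological order of the limiting minimum cost subnetwork, using a case analysis of the flow shifts. That order is where positive costs are needed. Zero costs are referred to the thesis (Bar-Gera 1999), which we know only through this account.

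We keep two ideas from that proof: looking at about $|N|$ consecutive iterations, and using the fact that a shift either empties an approach or is proportional to its excess cost. The closed maps, simultaneous limits, limiting subnetwork, and sets of good nodes are all dropped.

Related *bush-based* methods were developed by Dial (2006), Nie (2010), and Gentile (2014); Boyles et al. (2025) give a textbook account. A familiar argument in this literature is that an exactly equilibrated subnetwork to which no useful link can be added is globally optimal. Lemmas 2 and 4 below amount to a version of that argument for a single inexact step. Nie (2012) showed that Bar-Gera's second derivative estimate can be negative and proposed a replacement. Our proof uses only that the denominators in the flow shifts lie between two positive constants. We know of no later proof of Bar-Gera's theorem that simplifies the original.

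The remaining tools are classical. Lemma 1 is the policy comparison identity of dynamic programming (Howard 1960), also known as the performance difference lemma (Kakade and Langford 2002). Lemma 3 is the usual descent estimate for a Lipschitz gradient. The final chaining is that of Bellman (1958). Our contribution is to apply this chaining to the maximum cost labels of the actual iterates.

## 3. Proof Overview

Each step has a *gain* $G$, the saving in travel cost that it would achieve if link costs stayed fixed. The objective decreases by at least a constant multiple of $G$, so the gains tend to zero. The change in link costs is $O(\sqrt G)$.

Let $m_j$ be the least average cost of an approach to $j$ in the current subnetwork. Two inequalities involve $m_j$. The rule for adding links gives $m_j\le u_i+t_{[i,j]}$ for every link $[i,j]$. The rule for shifting flow gives $u_j^{\rm new}\le m_j+O(\sqrt G)$, since an approach that is not nearly cheapest is either emptied or produces a large gain. Together they form the Bellman–Ford inequality of the Introduction.

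## 4. Approach Proportions

Fix an origin $p$. A vector $\boldsymbol\alpha\in[0,1]^A$ of *approach proportions* is *feasible* if $\sum_{a:\,a_h=j}\alpha_a=1$ for every $j\ne p$ and the subnetwork $A^c(\boldsymbol\alpha)=\{a:\alpha_a>0\}$ is acyclic. Links and routes in $A^c(\boldsymbol\alpha)$ are called *contributing*.

A traveler bound for $j$ selects a route by walking backward from $j$, taking approach $a$ with probability $\alpha_a$. By acyclicity the walk ends at $p$. In particular, no acyclic subnetwork containing $A^c(\boldsymbol\alpha)$ has a link into $p$. The resulting route flows are
$$h_r=d_{pj}\prod_{a\subseteq r}\alpha_a,\qquad r\in R_{pj}. \tag{2}$$
The flows $f_{ap}$ on links and $g_j$ through nodes satisfy
$$f_{ap}=\alpha_a\,g_{a_h},\qquad g_j=d_{pj}+\sum_{a:\,a_t=j}f_{ap}. \tag{3}$$
We write $\mathbf f_p(\boldsymbol\alpha)$ for the vector of these link flows.

Given $\boldsymbol\tau\in\mathbb R^A$, let $\sigma_j(\boldsymbol\alpha,\boldsymbol\tau)$ be the expected cost of the walk from $j$, and let $\mu_a(\boldsymbol\alpha,\boldsymbol\tau)$ be the *average cost of approach* $a$:
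$$\sigma_p=0,\qquad \mu_a=\tau_a+\sigma_{a_t},\qquad \sigma_j=\sum_{a:\,a_h=j}\alpha_a\mu_a\quad(j\neq p). \tag{4}$$
Let $u_j(\boldsymbol\alpha,\boldsymbol\tau)$ be the maximum cost of a contributing route from $p$ to $j$. Then $u_p=0$ and $\sigma_j\le u_j$.

**Lemma 1.** *For feasible $\boldsymbol\alpha,\boldsymbol\alpha^+$ and every $\boldsymbol\tau\in\mathbb R^A$,*
$$\boldsymbol\tau\cdot\big(\mathbf f_p(\boldsymbol\alpha^+)-\mathbf f_p(\boldsymbol\alpha)\big)=\sum_{j\ne p}g_j(\boldsymbol\alpha^+)\sum_{a:\,a_h=j}(\alpha_a^+-\alpha_a)\,\mu_a(\boldsymbol\alpha,\boldsymbol\tau). \tag{5}$$

**Proof.** Evaluate $\sigma$ and $\mu$ at $(\boldsymbol\alpha,\boldsymbol\tau)$, and write $\tau_a=(\sigma_{a_h}-\sigma_{a_t})+(\mu_a-\sigma_{a_h})$. Multiply by $f_{ap}(\boldsymbol\alpha^+)$ and sum over links. By conservation of flow, the first terms sum to $\sum_j d_{pj}\sigma_j$, which equals $\boldsymbol\tau\cdot\mathbf f_p(\boldsymbol\alpha)$. By (3) and (4), the second terms sum to the right side of (5). □

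## 5. The Algorithm

The algorithm stores feasible proportions for each origin, and a *step* changes those of one origin $p$. Let $\boldsymbol\alpha$ be the current proportions of $p$, let $\mathbf f$ be the total link flows, and let $\mathbf t=\mathbf t(\mathbf f)$. Labels written without arguments are evaluated at $(\boldsymbol\alpha,\mathbf t)$. A superscript $+$ marks values after the step, and $\Delta\mathbf f=\mathbf f^+-\mathbf f$.

A step begins by choosing a *restricting subnetwork* $B$. A *full step* uses
$$B=A^c(\boldsymbol\alpha)\cup\{[i,j]\in A: u_i<u_j\}. \tag{6}$$
An *inner step* may use any acyclic $B\supseteq A^c(\boldsymbol\alpha)$; the algorithm reuses the previous subnetwork of $p$. Put $m_p=0$, and for $j\ne p$ put
$$m_j=\min\{\mu_a: a\in B,\ a_h=j\}.$$
Since $\sigma_j$ averages some of these $\mu_a$, we have
$$m_j\le\sigma_j\le u_j. \tag{7}$$

**Lemma 2.** *In a full step, $B$ is acyclic and $m_j\le u_i+t_{[i,j]}$ for every link $[i,j]\in A$.*

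**Proof.** Costs are nonnegative, so $u$ does not decrease along contributing links. It strictly increases along the other links of $B$. A cycle in $B$ would therefore lie in $A^c(\boldsymbol\alpha)$, which is impossible.

If $[i,j]\in B$, then $m_j\le\sigma_i+t_{[i,j]}\le u_i+t_{[i,j]}$. If $[i,j]\notin B$, then $m_j\le u_j\le u_i$. □

Next, at each $j\ne p$ any one approach $b_j\in B$ attaining $m_j$ is declared *basic*. The other links of $B$ form the set NB. The *excess cost* of $a\in B$ is $\gamma_a=\mu_a-m_{a_h}\ge0$.

A nonbasic approach $a$ to $j$ is given the denominator
$$D_a=\max\{\epsilon_\nu,\ \nu_a+\nu_{b_j}-2\rho_{\mathrm{lcn}_j}\}.$$
Here $\epsilon_\nu>0$ is a constant, $\mathrm{lcn}_j$ is the last node before $j$ common to all routes from $p$ to $j$ in $B$, and
$$\rho_p=0,\qquad \nu_a=t'_a+\rho_{a_t},\qquad \rho_j=\sum_{a:\,a_h=j}\alpha_a^2\nu_a .$$
Comparison with (4) gives $0\le\rho_j\le\sigma_j(\boldsymbol\alpha,\mathbf t')\le(|N|-1)L$. Hence
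$$\epsilon_\nu\le D_a\le D:=\max\{\epsilon_\nu,\,2|N|L\}, \tag{8}$$
and this is all we shall use about $D_a$.

For a step size $\lambda\in(0,1]$, the nodes are processed in descending topological order of $B$. By (3), the new node flow $g_j^+$ is already determined when $j$ is reached. Each nonbasic approach $a$ to $j$ receives the proportion
$$\alpha_a^+=\begin{cases}\max\{0,\ \alpha_a-\lambda\gamma_a/(D_a g_j^+)\}, & g_j^+>0,\\ 0, & g_j^+=0,\ \gamma_a>0,\\ \text{any value in }[0,\alpha_a], & g_j^+=0,\ \gamma_a=0,\end{cases} \tag{9}$$
and $b_j$ receives what was removed. Then $A^c(\boldsymbol\alpha^+)\subseteq B$, so $\boldsymbol\alpha^+$ is feasible.

This is the map in Equations (35), (36), and (40)–(42) of Bar-Gera (2002). There the labels at $j$ are evaluated after the later nodes have been updated. This makes no difference, because they depend only on the proportions at earlier nodes.

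Let $x_a=g_{a_h}^+(\alpha_a-\alpha_a^+)$ be the flow shifted from $a\in\mathrm{NB}$. In all three cases of (9),
$$0\le x_a\le\lambda\gamma_a/D_a,\qquad\text{and}\qquad x_a=\lambda\gamma_a/D_a\ \text{ if }\alpha_a^+>0. \tag{10}$$
Define the *gain* of the step as $G=\sum_{a\in\mathrm{NB}}x_a\gamma_a\ge0$.

The step size must pass the *social pressure* test
$$\Delta\mathbf f\cdot\mathbf t(\mathbf f+\Delta\mathbf f)\le0. \tag{11}$$

**Lemma 3.** *Let $K=1+L|A|^2/\epsilon_\nu$. For every $\lambda\in(0,1]$:*

*(a) $\|\Delta\mathbf f\|_2^2\le\lambda|A|^2G/\epsilon_\nu$;*

*(b) if $\lambda\le1/K$, then (11) holds;*

*(c) if (11) holds, then $T(\mathbf f)-T(\mathbf f^+)\ge G/(2K)$.*

**Proof.** See Appendix. □

Fix $\lambda_0\in(0,1]$, and call a step *admissible* if $\lambda\in[\lambda_0,1]$ and (11) holds. This is the rule in Equation (44) of Bar-Gera (2002). By part (b), admissible steps always exist if $\lambda_0\le1/K$. Trying $\lambda=1,\frac12,\frac14,\dots$ until (11) holds produces a step that is admissible for $\lambda_0=1/(2K)$.

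**Lemma 4.** *In an admissible step, $u_j(\boldsymbol\alpha^+,\mathbf t)\le m_j+|N|\sqrt{DG/\lambda_0}$ for every node $j$.*

**Proof.** Suppose $\alpha_a^+>0$. If $a$ is basic, then $\gamma_a=0$. Otherwise (8) and (10) give $G\ge x_a\gamma_a\ge\lambda_0\gamma_a^2/D$. In both cases $\gamma_a\le\sqrt{DG/\lambda_0}$, so by (4) and (7),
$$t_a=m_{a_h}+\gamma_a-\sigma_{a_t}\le m_{a_h}-m_{a_t}+\sqrt{DG/\lambda_0}.$$
Sum this along any route from $p$ to $j$ in $A^c(\boldsymbol\alpha^+)$, and use $m_p=0$. □

Now consider a sequence of steps. Step $k$ takes the array $\boldsymbol\alpha^k=(\boldsymbol\alpha_p^k)_{p\in N_o}$ to $\boldsymbol\alpha^{k+1}$. The total link flows and link costs at $\boldsymbol\alpha^k$ are $\mathbf f^k$ and $\mathbf t^k$.

**Theorem 1.** *Assume fixed demand and separable, nonnegative, nondecreasing, continuously differentiable link costs. Let $\boldsymbol\alpha^1$ be feasible and let every step be admissible. Suppose that, for some $W$, any $W$ consecutive steps include a full step for each origin. Then every limit point of $\{\boldsymbol\alpha^k\}$ is feasible, and all of its contributing routes have minimum cost in the whole network. In particular, its route flows (2) are a user equilibrium.*

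**Proof.** See Appendix. □

Theorem 2 of Bar-Gera (2002) is the case of one origin with $W=1$. His cyclic algorithm for several origins has $W=|N_o|$. With $I$ inner iterations per main iteration, $W=(I+1)|N_o|$.

The proof also yields a rate.

**Corollary.** *Under the assumptions of Theorem 1, $T(\mathbf f^k)-T^*=O(1/k)$, with a constant depending on the problem data, $\epsilon_\nu$, $\lambda_0$, and $W$.*

**Proof.** See Appendix. □

## 6. Conclusions and Future Research

For separable monotone costs as in §1, convergence of the origin-based algorithm reduces to a descent estimate and an approximate Bellman–Ford inequality. The maximum cost rule serves two purposes: it keeps the subnetwork acyclic, and it ensures that a link $[i,j]$ is refused only when $u_j\le u_i$ already holds.

The constant in the Corollary is crude, and the bound does not account for the fast convergence observed in practice. Sharper rates are a natural next question. Asymmetric costs lie outside the present argument, which needs the objective $T$ to force the gains to zero.

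## Appendix

**Proof of Lemma 3.** Only the flows from $p$ change, and at each node the basic approach gains what the others lose. So (5) reads
$$\boldsymbol\tau\cdot\Delta\mathbf f=-\sum_{a\in\mathrm{NB}}x_a\big(\mu_a(\boldsymbol\alpha,\boldsymbol\tau)-\mu_{b_{a_h}}(\boldsymbol\alpha,\boldsymbol\tau)\big).$$
Taking $\boldsymbol\tau=\mathbf t$ gives $\mathbf t\cdot\Delta\mathbf f=-G$.

Next take $\boldsymbol\tau$ to be the unit vector of a link $a'$. For $a\in B$, the value $\mu_a(\boldsymbol\alpha,\boldsymbol\tau)$ is an average of costs of routes in the acyclic subnetwork $B$, so it lies in $[0,1]$. Hence $|\Delta f_{a'}|\le\sum_a x_a$. By the Cauchy–Schwarz inequality, (8), and (10),
$$\|\Delta\mathbf f\|_2^2\le|A|^2\sum_{a\in\mathrm{NB}}x_a^2\le\frac{\lambda|A|^2}{\epsilon_\nu}\,G,$$
which is (a).

For $\beta\in[0,1]$ let $\varphi(\beta)=T(\mathbf f+\beta\Delta\mathbf f)$. By (a),
$$\varphi'(\beta)=\Delta\mathbf f\cdot\mathbf t(\mathbf f+\beta\Delta\mathbf f)\le-G+\beta L\|\Delta\mathbf f\|_2^2\le-G(1-\beta\lambda K).$$
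Setting $\beta=1$ gives (b). If (11) holds, then $\varphi'(1)\le0$, so the convex function $\varphi$ is nonincreasing on $[0,1]$. Since $\lambda\le1$,
$$\varphi(0)-\varphi(1)\ge\varphi(0)-\varphi(1/K)\ge G\int_0^{1/K}(1-\beta K)\,d\beta=\frac G{2K}.\qquad\square$$

**Proof of Theorem 1.** Let $G_k$ be the gain of step $k$, and put
$$\eta_k=|N|\sqrt{DG_k/\lambda_0}+\|\mathbf t^{k+1}-\mathbf t^k\|_1 .$$
Link costs are $L$-Lipschitz, so Lemma 3(a) and (c) give a constant $C$ with
$$\eta_k^2\le C\big(T(\mathbf f^k)-T(\mathbf f^{k+1})\big). \tag{12}$$
Since $T\ge0$, it follows that $\eta_k\to0$.

Fix an origin $p$. For any route $s\in R_{pj}$ define
$$e_s^k=u_j(\boldsymbol\alpha_p^k,\mathbf t^k)-c_s(\mathbf t^k).$$
This is a maximum of differences $c_r-c_s$, in which each link cost has coefficient $0$ or $\pm1$. Changing the link costs therefore changes it by at most the $\ell_1$ norm of the change. If step $k$ is a step for $p$, Lemma 4 then gives
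$$e_s^{k+1}\le m_j-c_s(\mathbf t^k)+\eta_k,$$
where $m_j$ is the label used in that step. Bounding $m_j$ by (7) and by Lemma 2, respectively, we obtain
$$e_s^{k+1}\le e_s^k+\eta_k\qquad\text{for every step }k, \tag{13}$$
$$e_s^{k+1}\le e_{s'}^k+\eta_k\qquad\text{if step $k$ is a full step for $p$,} \tag{14}$$
where $s'$ is the nonempty route $s$ with its last link deleted. Inequality (13) also holds in steps for other origins, since these leave $\boldsymbol\alpha_p$ unchanged.

Let $Q=|N|W$ and $k>Q$. Work backward from $e_s^k$ through the preceding $Q$ steps. Apply (14) at each full step for $p$ while the route is nonempty, and apply (13) otherwise. There are at least $|N|$ full steps for $p$, and $s$ has fewer than $|N|$ links. We therefore arrive at the empty route $[p]$, for which $e_{[p]}=0$. Thus
$$e_s^k\le\sum_{l=k-Q}^{k-1}\eta_l, \tag{15}$$
and the right side tends to zero.

Suppose $\boldsymbol\alpha^k\to\boldsymbol\alpha^*$ along a subsequence. Far enough along it, $A^c(\boldsymbol\alpha_p^*)\subseteq A^c(\boldsymbol\alpha_p^k)$ for all $p$, so $\boldsymbol\alpha^*$ is feasible. By (2), $\mathbf t^k$ tends along the subsequence to the link costs $\mathbf t^*$ at $\boldsymbol\alpha^*$. If $r\in R_{pj}$ contributes under $\boldsymbol\alpha_p^*$, it eventually contributes under $\boldsymbol\alpha_p^k$. Then $c_r(\mathbf t^k)-c_s(\mathbf t^k)\le e_s^k$ for every $s\in R_{pj}$, and (15) gives $c_r(\mathbf t^*)\le c_s(\mathbf t^*)$. □

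**Proof of the Corollary.** The sequence $\delta_k=T(\mathbf f^k)-T^*$ is nonincreasing. Let $\mathbf f^{\rm opt}$ solve (1), and let $E_k$ be the largest $e_s^k$ over all origins and routes. Using convexity, and then writing both flows as route flows, we get
$$\delta_k\le\mathbf t^k\cdot(\mathbf f^k-\mathbf f^{\rm opt})\le ME_k.$$
By (15), the Cauchy–Schwarz inequality, and (12),
$$\delta_k^2\le C_1(\delta_{k-Q}-\delta_k)\qquad(k>Q),$$
where $C_1=M^2QC$. If $\delta_k>0$, this rearranges to
$$\frac1{\delta_k}\ge\frac1{\delta_{k-Q}}+\frac1{C_1+\delta_k}\ge\frac1{\delta_{k-Q}}+\frac1{C_1+\delta_1}.$$
Iterating gives $\delta_k\le(C_1+\delta_1)/\lfloor(k-1)/Q\rfloor$ for $k>Q$. Finally, $\delta_1$ is at most the maximum of $T$ on $[0,M]^A$. □
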